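# Scaling-Free Adaptive Control for Anti-Unwinding Attitude Maneuvers: An Exact Inertia Condition for a Class of Immersion and Invariance Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when dynamic scaling can be removed from immersion and invariance (I&I) adaptive attitude tracking. We consider smooth controllers whose inertia estimate is driven by the acceleration error, obeys a gradient law at zero tracking and filter errors, and is supported only by exponentially stable state filters. The reference rate and its first two derivatives have a known bound. For a family of inertia matrices closed under rotations and positive scaling, one such controller serves the whole family if and only if the ratio of the middle to the largest principal moment is bounded away from zero. By the triangle inequality, the physical rigid bodies form such a family. For them we construct a six-state controller, with no filter, dynamic gain, or inertia bound, that tracks without unwinding from every initial attitude error other than a half turn. One dynamic gain extends it to all positive definite inertias. In contrast, every controller of the class whose design functions are independent of the estimate admits, for every inertia, a periodic motion with nonzero tracking error. Consequently, the convergence theorem of Shao *et al.* (arXiv:2108.09901) fails for small learning gains and suitable initial estimates and references, even under interval excitation.

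**Index Terms**—Immersion and invariance, integrability obstacle, dynamic scaling, anti-unwinding, attitude tracking.

## I. Introduction

Attitude tracking with unknown inertia is a basic problem in the control of spacecraft and other rigid vehicles. Because the dynamics are linear in the six inertia parameters, certainty-equivalence controllers solve it with six states [2]. Their estimates are driven by the tracking error, so that even a correct estimate is disturbed during a transient. The immersion and invariance (I&I) method of Astolfi and Ortega [3] avoids this by adding a function of the measured state to the estimate. The estimate then responds to the acceleration error and stays locked once it is correct.

The added function must solve a partial differential equation (PDE), which the gyroscopic torque makes unsolvable. Seo and Akella [4] bypassed this integrability obstacle by filtering the entire regressor. Yang *et al.* [6] instead used an approximate solution, together with the dynamic scaling technique of Karagiannis *et al.* [5]. Wen *et al.* [7] removed the need for an inertia bound, while retaining an angular velocity observer and a scaling state. Since that state never decreases, several works have sought to eliminate it. Wang and Kellett [10] did so for systems with a known input matrix, assuming persistent excitation and a known compact parameter set. Xia and Yue [8], [9] proposed modified scaling factors that appear only in the analysis. Shao *et al.* [1] combined a saturated factor of this kind with an anti-unwinding barrier and a learning law based on dynamic regressor extension and mixing (DREM) [15], and asserted convergence with constant gains.

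To our knowledge, it has not been asked for which uncertainty sets an I&I attitude controller without dynamic scaling exists at all. We answer this question for the class in Definition 1, which contains the I&I part of [1] and allows any number of stable state filters. Let $J_1\le J_2\le J_3$ be the principal moments. A family closed under rotations and positive scaling admits such a controller exactly when $\inf J_2/J_3>0$. Hence none exists for all positive definite matrices, whereas one exists for all physical bodies, which satisfy $J_3\le J_1+J_2$. The latter needs neither the filters of [1], [4], [6], [7] nor a scaling state, although it uses a bound on the reference. Its gains depend on the estimate, and we prove that some such dependence is unavoidable.

The design borrows the feedforward structure of Wen and Kreutz-Delgado [11] and the idea of non-Euclidean adaptation from [12], [13]. The impossibility proof adapts the second-variation technique behind the Goh condition of geometric control [14, Ch. 20].

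Section II formulates the problem. Section III constructs the controller, and Section IV proves necessity. Section V draws consequences for composite adaptation, Section VI works out an example, and Section VII concludes.

## II. Problem Formulation and Preliminaries

We write $\mathbb S$ for the symmetric $3\times3$ matrices, with $\langle K,P\rangle=\operatorname{tr}(KP)$ and norm $\|\cdot\|_F$, and $\mathbb S_+$ for the positive definite ones. A star denotes the adjoint, and $\|\cdot\|$ is the Euclidean or induced norm. Further, $S(x)y=x\times y$ and $n=[0,0,1]^\top$. Entries of a matrix carry two indices.

### A. Rigid-Body Attitude Dynamics

The angular velocity obeys
$$J\dot\omega+\omega\times J\omega=u. \tag{1}$$
Let $(q_{ev},q_{e4})$ be the error quaternion, $C$ the rotation from the reference frame to the body frame, and $\omega_r$ the reference rate. Put $\Omega=C\omega_r$, $\bar\Omega=C\dot\omega_r$, $\omega_e=\omega-\Omega$, and $\varrho=(\omega_r,\dot\omega_r)$.

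As in [1], unwinding is avoided by keeping $q_{e4}\ne0$. The Gibbs vector $\xi=q_{ev}/q_{e4}$ and the scalar $p=1+\|\xi\|^2=q_{e4}^{-2}$ satisfy
$$\dot\xi=H\omega_e,\qquad \dot p=p\,\xi^\top\omega_e,\qquad \dot\Omega=\bar\Omega+S(\Omega)\omega_e, \tag{2}$$
where $H=\frac12(I+S(\xi)+\xi\xi^\top)$.

*Assumption 1:* The matrix $J\in\mathbb S_+$ is constant and unknown.

*Assumption 2:* The reference is smooth, and $\|\omega_r\|,\|\dot\omega_r\|,\|\ddot\omega_r\|\le M$ for a known $M>0$. Such references are called admissible.

### B. Affine Regression and Controller Class

Define the regressor $Y(\omega,a):\mathbb S\to\mathbb R^3$ by $Y(\omega,a)K=Ka+\omega\times K\omega$. For an estimate $\hat J$ and a target acceleration $a$, let
$$u=Y(\omega,a)\hat J,\qquad e=\dot\omega-a,\qquad \tilde J=\hat J-J. \tag{3}$$
Then (1) is equivalent to either of
$$Je=Y(\omega,a)\tilde J,\qquad \hat Je=Y(\omega,\dot\omega)\tilde J. \tag{4}$$

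Consider a controller state $\chi\in\mathbb R^{6+n_f}$ whose derivative is a smooth function of $(\chi,\xi,\omega,\varrho,\ddot\omega_r)$, with $(\chi,\xi,\omega,\varrho)$ in an open set $\mathcal O$. Let $\hat J$, $a$, and a filter error $\zeta\in\mathbb R^{n_f}$ be smooth functions on $\mathcal O$, and put $x=(\xi,\omega_e,\zeta)$. The derivative $\partial_\omega$ is taken at fixed $(\chi,\xi,\varrho)$, and $\partial_x$ at fixed $(\hat J,\varrho)$.

*Definition 1:* The feedback (3) is a *scaling-free I&I controller* if the following hold.

- **C1)** The variables $(\hat J,x,\varrho)$ are coordinates on $\mathcal O$. Their range contains every $(\hat J,0,\varrho)$ with $\hat J\in\mathbb S_+$ and $\|\omega_r\|,\|\dot\omega_r\|\le M$.
- **C2)** With $G=\partial_\omega\hat J$, $B=\partial_\omega x$, and a function $f$ on $\mathcal O$, one has for every value of $\dot\omega$
$$\dot{\hat J}=Ge,\qquad \dot x=f+Be. \tag{5}$$
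- **C3)** The function $f$ vanishes at $x=0$. The system $\delta\dot x=\partial_xf(\hat J,0,\varrho(t))\,\delta x$ is exponentially stable for each constant $\hat J\in\mathbb S_+$ and each admissible reference.
- **C4)** For some smooth $\psi:\mathbb S_+\to\mathbb R$ with positive definite Hessian, $X=\nabla\psi(\hat J)$ satisfies
$$\partial_\omega X=-(Y(\omega,a)+\Psi)^*,\qquad \Psi=0\ \text{ at }x=0. \tag{6}$$

The controller is *estimate-independent* if $a$, $f$, $B$, and $\Psi$ do not depend on the coordinate $\hat J$.

By (4) and (5), the set $\hat J=J$ is invariant. Condition C3 excludes non-decaying auxiliary states, such as a scaling factor, and forces $a=\dot\omega_r$ at $x=0$. Condition C4 is the I&I PDE, imposed only at $x=0$.

Without its DREM term, the controller of [1] belongs to this class and is estimate-independent. There $\zeta=\tilde\omega$ is the error of an angular velocity filter, and $s_0=\omega_e+\beta\xi/\sqrt p$ obeys
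$$\dot s_0=-k_ps_0-\xi+e,\qquad \dot{\tilde\omega}=-k_f\tilde\omega-e. \tag{7}$$
The linearization of (7) and of the equation for $\xi$ is Hurwitz for all $\beta,k_p,k_f>0$. The function $\psi$ is the sum of squares of the six independent entries of $\hat J$, divided by twice the adaptation gain $\gamma$. The matrices $\Phi$ and $\Psi$ of [1] are our $-Y$ and $-\Psi$, and the latter vanishes with $\tilde\omega$.

### C. Control Objective

A controller *tracks* $J$ if, for every admissible reference and every initial state in $\mathcal O$, the solution exists for all $t\ge0$ and $(\xi,\omega_e)\to0$. We seek the families $\mathcal J\subset\mathbb S_+$ whose members can all be tracked by one scaling-free I&I controller. Neither the size of the body nor its principal axes are known, so $\mathcal J$ is taken to be closed under positive scaling and under $J\mapsto RJR^\top$, $R\in SO(3)$.

### D. Definitions and Lemmas

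*Definition 2:* A motion has *interval excitation* (IE) if no nonzero constant $P\in\mathbb S$ satisfies $Y(\omega(t),\dot\omega(t))P=0$ for all $t\ge0$.

This is equivalent to [1, Assumption 3], whose regressor is $Y(\omega,\dot\omega)$ passed through a first-order filter initially at rest.

The first lemma provides coordinates on $\mathbb S_+$ in which the condition number grows slowly. Let $g(0)=0$ and $g'(t)=(t+\sqrt{1+t^2})^{-1/14}$, and apply these functions to matrices through their eigenvalues. Define
$$\mathcal Q=\{Q\in\mathbb S:\operatorname{tr}g(Q)>0\},\qquad \phi(Q)=-\ln\operatorname{tr}g(Q),\qquad \hat J(Q)=-\nabla\phi(Q)=\frac{g'(Q)}{\operatorname{tr}g(Q)}. \tag{8}$$

*Lemma 1:* The Hessian of $\phi$ is positive definite, and $\hat J:\mathcal Q\to\mathbb S_+$ is a diffeomorphism. For each $J\in\mathbb S_+$, the sublevel sets of $\phi(Q)+\langle Q,J\rangle$ are compact subsets of $\mathcal Q$. On $\mathcal Q$ one has $\operatorname{tr}Q>0$ and, for an absolute constant $L_0$,
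$$\operatorname{tr}(\hat J)\,\|\hat J^{-1}\|\le L_0(1+\operatorname{tr}Q)^{1/7}. \tag{9}$$

*Proof:* See Appendix A.

The second lemma concerns a motion along which an estimation error is invisible. For $m,h,b>0$ and $\kappa>1$, let
$$K_0=m\operatorname{diag}(1,1,\kappa),\qquad \nu=(\kappa-1)h,\qquad \omega_0=[b\cos\nu t,\ b\sin\nu t,\ h]^\top. \tag{10}$$
This is a free precession of a fictitious body with inertia $K_0$. Put $Y_0=Y(\omega_0,\dot\omega_0)$ and $N=S(\omega_0)K_0-S(K_0\omega_0)$. Let $\mathcal U$ denote the smooth $\mathbb R^3$-valued functions with compact support in $(0,T)$.

*Lemma 2:* The following hold for every $T>0$.

1. A constant $P\in\mathbb S$ satisfies $Y_0P=0$ on an open interval if and only if $P\in\mathbb RK_0$.
2. Let $\hat J_0\in\mathbb S_+$, and let $\Gamma$ be a self-adjoint positive definite operator on $\mathbb S$. With inputs in $\mathcal U$, the system
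$$\delta\dot X=-Y_0^*e,\qquad K_0\,\delta\dot\omega=\hat J_0e-N\delta\omega-Y_0\Gamma\delta X \tag{11}$$
reaches from the origin, at time $T$, exactly the eight-dimensional hyperplane $\langle K_0,\delta X\rangle=0$.

*Proof:* See Appendix B.

## III. Adaptive Controller Design

We first choose a torque whose regressor is exactly integrable, with gains that do not depend on $\omega$ when the controller state is held fixed. The remaining gyroscopic mismatch is then dominated uniformly in the size of the body. In this section, $L\ge1$ denotes constants that depend only on $M$.

### A. Construction of a Solvable PDE

Define
$$w=\Omega-\xi,\qquad s=\omega-w,\qquad A_0=S(\Omega)-H,\qquad a_0=\bar\Omega-\Omega\times\xi+\tfrac12p\xi .$$
By (2), $\omega_e=s-\xi$ and $\dot w=a_0+A_0s$. The controller state is $\eta\in\mathbb S$. For a gain $c\ge2$, set
$$r=\big(\operatorname{tr}\eta+(cp)^7\big)^{1/7},\qquad Q=\eta+Y(w,a_0)^*s-\tfrac12r^5ss^\top-\tfrac12r^2\|s\|^2I. \tag{12}$$
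Since $r$, $w$, and $a_0$ do not involve $\omega$, differentiation gives $\partial_\omega Q=\bar Y^*$, where
$$\bar YK=Y(w,a_0)K-r^5Ks-r^2\operatorname{tr}(K)s. \tag{13}$$

Let $\mathcal O$ be the set on which $r>1$, $Q\in\mathcal Q$, and $\|\omega_r\|,\|\dot\omega_r\|<2M$. As $\|a_0\|\le Lp^{3/2}$, we may take $c$ so large that $\|a_0\|^2\le(cp)^7$.

*Lemma 3:* The variables $(Q,s,\xi,\varrho)$ are coordinates on $\mathcal O$, with $(Q,s,\xi)$ ranging over all of $\mathcal Q\times\mathbb R^6$. Moreover,
$$cp\le2r,\qquad \|s\|^2\le2r^2,\qquad \operatorname{tr}(\hat J)\|\hat J^{-1}\|\le Lr. \tag{14}$$

*Proof:* Fix $(Q,s,\xi,\varrho)$. Taking the trace in (12) shows that the possible values of $\eta$ correspond bijectively to the roots $r>1$ of
$$\Theta(r)=r^7-\tfrac12(r^5+3r^2)\|s\|^2+a_0^\top s-\operatorname{tr}Q-(cp)^7. \tag{15}$$
Since $|a_0^\top s|\le\frac12\|s\|^2+\frac12(cp)^7$, we have $\Theta(1)<0$, and a root exists. Every root $r>1$ satisfies
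$$r^7\ge\operatorname{tr}Q+\tfrac12(cp)^7+\tfrac12(r^5+2r^2)\|s\|^2, \tag{16}$$
and therefore
$$r\Theta'(r)=7r^7-\tfrac12(5r^5+6r^2)\|s\|^2\ge2r^7. \tag{17}$$
The root is thus unique and depends smoothly on the data. The bounds (14) follow from (16) and (9). ∎

In particular, $\partial_\eta Q$ is invertible. Also, for every initial plant state with $q_{e4}\neq0$, the value $\eta(0)$ can be chosen to produce any desired $\hat J(0)\in\mathbb S_+$.

### B. Filter-Free I&I Adaptive Controller

With $\hat J=\hat J(Q)$, the control and adaptive laws are
$$u=\bar Y\hat J=\hat Ja_0+w\times\hat Jw-r^5\hat Js-r^2\operatorname{tr}(\hat J)s, \tag{18}$$
$$\dot\eta=-(\partial_\eta Q)^{-1}\big(\bar Y^*a+\partial_\xi Q\,H\omega_e+\partial_\varrho Q\,\dot\varrho+\partial_cQ\,\dot c\big). \tag{19}$$
Here $a=\hat J^{-1}(u-\omega\times\hat J\omega)$, and $Q$ is differentiated as a function of $(\eta,\xi,\omega,\varrho,c)$. The last term is absent for constant $c$. No acceleration measurement is used.

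**Theorem 1:** Under Assumptions 1 and 2, there is $c_0$, depending only on $M$, such that the following hold for every initial state in $\mathcal O$.

1. For constant $c\ge c_0$, (18)–(19) is a scaling-free I&I controller with $n_f=0$.
2. For constant $c\ge c_0(J_3/J_2)^{1/5}$, the solution exists and is bounded on $[0,\infty)$, and $\inf_t|q_{e4}(t)|>0$. The signals $\xi$, $\omega_e$, and $e$ are square integrable and tend to zero.
3. If instead $\dot c=\|s\|^2$ with $c(0)\ge c_0$, the conclusions of 2) hold for every $J\in\mathbb S_+$, and $c$ is bounded.

In particular, the constant gain $c=2^{1/5}c_0$ serves every body with $J_3\le J_1+J_2$.

*Proof:* Let $c$ be constant at first. Put
$$d_K=\omega\times K\omega-w\times Kw,\qquad v=\hat J^{-1}\big(r^2\operatorname{tr}(\hat J)s+d_{\hat J}\big),\qquad \alpha=r^5s+v+A_0s .$$
Then $a=a_0-r^5s-v$, and the closed loop satisfies
$$\dot Q=\bar Y^*e,\qquad \dot s=e-\alpha. \tag{20}$$
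By (14), each of $\|w\|$, $\|\omega\|$, $\|\omega_e\|$, and $\|A_0\|$ is at most $Lr$. Using (2) and Assumption 2, we obtain
$$\|d_K\|\le Lr\|K\|\|s\|,\qquad \|v\|\le Lr^3\|s\|,\qquad \|a_0\|+\|\dot w\|\le Lr^2,\qquad \|\dot a_0\|\le Lr^3. \tag{21}$$
Hence $\|\alpha\|\le Lr^5\|s\|$. Since $r\ge c_0/2$, a large $c_0$ also gives
$$s^\top\alpha\ge(r^5-Lr^3)\|s\|^2\ge\tfrac12r^5\|s\|^2. \tag{22}$$

Lemmas 1 and 3 yield C1, and (20) yields C2. Condition C3 follows from (22) and the linearized equation $\dot\xi=\frac12(s-\xi)$. For C4, take $\psi(\hat J)=-\langle Q,\hat J\rangle-\phi(Q)$. Then $X=-Q$ and $\nabla^2\psi=(\nabla^2\phi)^{-1}$, while $\bar Y=Y(\omega,a)$ at $x=0$. This proves 1).

Next we bound the growth of $r$. Differentiate the identity $\Theta=0$. Since $\operatorname{tr}\dot Q=(a_0-(r^5+3r^2)s)^\top e$, the terms in $e$ cancel, leaving
$$\Theta'(r)\dot r=7(cp)^7\xi^\top\omega_e-\dot a_0^\top s+a_0^\top\alpha-(r^5+3r^2)s^\top\alpha\le Lr^9. \tag{23}$$
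Thus $\dot r\le Lr^3$ by (17).

Let $j=\operatorname{tr}J$, and let $D$ be $\phi(Q)+\langle Q,J\rangle$ minus its minimum. Then $\nabla_QD=-\tilde J$. From $u=J(a+e)+\omega\times J\omega$ we get
$$\bar Y\tilde J=u-\bar YJ=Je-Jv+d_J+r^2js,$$
and so
$$\dot D=-e^\top Je+e^\top(Jv-d_J-r^2js). \tag{24}$$

The dissipation $e^\top Je$ can be arbitrarily weak along the first principal axis. We therefore integrate that component of $d_J$ exactly. In a right-handed principal frame of $J$, define
$$W(s,w)=(J_3-J_2)\,s_1(w_2s_3+w_3s_2+s_2s_3).$$
The first component of $v_J=\nabla_sW-d_J$ is zero, and
$$|W|\le Lrj\|s\|^2,\qquad \|\nabla_sW\|\le Lrj\|s\|,\qquad \|\nabla_wW\|\le Lj\|s\|^2 .$$
Consequently,
$$v_J^\top J^{-1}v_J\le\frac{\|v_J\|^2}{J_2}\le L\frac{J_3}{J_2}r^2j\|s\|^2. \tag{25}$$
This is the only estimate in which the shape of the body appears.

Consider the Lyapunov-like function
$$V=D+\tfrac12r^2j\|s\|^2+W,$$
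which is at least $D+\frac14r^2j\|s\|^2$ for large $c_0$. By (20) and (24),
$$\dot V=-e^\top Je+e^\top(Jv+v_J)-(r^2js+\nabla_sW)^\top\alpha+r\dot rj\|s\|^2+\nabla_wW^\top\dot w .$$
Young's inequality bounds the second term by $\frac12e^\top Je+v^\top Jv+v_J^\top J^{-1}v_J$. With (21)–(23) and (25), it follows that
$$\dot V\le-\tfrac12e^\top Je-\Big(r^7-Lr^6-L\frac{J_3}{J_2}r^2\Big)j\|s\|^2. \tag{26}$$
Take $c_0\ge8L$. Under the hypothesis of 2), each subtracted term in the parentheses is at most $r^7/4$, so
$$\dot V\le-\tfrac12e^\top Je-\tfrac12j\|s\|^2. \tag{27}$$

Hence $Q$ stays in a compact subset of $\mathcal Q$, $s$ is bounded, and $s$ and $e$ are square integrable. Integrating
$$\tfrac{d}{dt}\ln p=\xi^\top(s-\xi)\le\tfrac12\|s\|^2-\tfrac12\|\xi\|^2 \tag{28}$$
shows that $p$ is bounded and $\xi$ is square integrable. By Lemma 3, the solution stays in a compact subset of $\mathcal O$ and exists for all time. The derivatives of $s$, $\xi$, and $e=J^{-1}Y(\omega,a)\tilde J$ are bounded, and Barbalat's lemma proves 2).

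For 3), the right side of (23) acquires the term $7(cp)^7\dot c/c\le Lr^9$, so (26) remains valid. Inequality (27) can fail only when $r\le r_J=(4LJ_3/J_2)^{1/5}$, and then $c\le2r_J$. At such times the excess is at most $L_J\|s\|^2=L_J\dot c$, for a constant $L_J$ depending on $J$ and $M$. As $c$ is nondecreasing, the total integral of the excess is at most $2L_Jr_J$. Thus $V$ is bounded and $s$ and $e$ are square integrable. It follows that $c$ is bounded, and the preceding argument applies. ∎

## IV. Necessity of the Inertia Condition

Fix any scaling-free I&I controller and any $J\in\mathbb S_+$. We perturb the precession (10) so that the estimator makes no net progress over a cycle. Throughout, $h<M$, and $b$ is small enough that $\omega_0$ satisfies the bounds of Assumption 2 strictly. The time $T$ is a positive multiple of $2\pi/\nu$.

### A. The Acceleration Error as an Input

Let $\hat J_0=J+K_0$ and $X_0=\nabla\psi(\hat J_0)$. By (4) and $Y_0K_0=0$, the closed loop has the *base solution*
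$$\hat J=\hat J_0,\qquad \omega=\omega_r=\omega_0,\qquad x=0,\qquad e=0 .$$

Near this solution, $e$ can be prescribed through the reference. Indeed, given $(X,\omega,x,e)$, put $\omega_r=C^\top(\omega-\omega_e)$ and determine $\dot\omega_r$ from
$$a(\hat J,x,\varrho)=\tilde J^{-1}(Je-\omega\times\tilde J\omega).$$
Because $a=\dot\omega_r$ at $x=0$, the implicit function theorem gives a smooth solution near the compact base orbit. We obtain the smooth control system
$$\dot X=-(Y+\Psi)^*e,\qquad \tilde J\dot\omega+\omega\times\tilde J\omega=\hat Je,\qquad \dot x=f+Be. \tag{29}$$

The equations for $\xi$ and $\omega_e$ in (29) are kinematic identities, so the value chosen for $\dot\omega_r$ is indeed the derivative of $\omega_r$. Every solution of (29) is therefore a closed-loop solution. Since $\ddot\omega_r$ is a smooth function of $(X,\omega,x,e,\dot e)$, the reference is admissible when the state is close to the base orbit and $e$ and $\dot e$ are small.

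The linearization of (29) consists of (11), with $\Gamma=\nabla^2\psi(\hat J_0)^{-1}$, and of
$$\delta\dot x=F\delta x+Be,\qquad \delta x(0)=0 .$$
Here $F=\partial_xf$, $B$, and $Z=\partial_x(\Psi K_0)$ are evaluated on the base solution. Define on $\mathcal U$ the quadratic forms
$$\mathcal E_0(e)=\int_0^Te^\top Z\,\delta x\,dt,\qquad \mathcal E(e)=\int_0^Te^\top Je\,dt+\mathcal E_0(e). \tag{30}$$

*Lemma 4:* Suppose that $\mathcal E$ is positive definite on one nine-dimensional subspace of $\mathcal U$ and negative definite on another. Then, for some admissible periodic reference rate, the closed loop has a periodic solution with $(\xi,\omega_e)\not\equiv0$.

*Proof:* The function $D_\psi(X)=\langle X,\tilde J\rangle-\psi(\hat J)$ has gradient $\tilde J$. By (4) and (29),
$$\dot D_\psi=-e^\top Je-e^\top\Psi\tilde J. \tag{31}$$
Start (29) at $(X_0,\omega_0(0),0)$. Let $\mathcal P_1(e)\in\mathbb R^8$ be the orthogonal projection of $(X(T)-X_0,\ \omega(T)-\omega_0(0))$ onto the hyperplane of Lemma 2. Let $\mathcal P_2(e)=D_\psi(X(T))-D_\psi(X_0)$. Since $\nabla D_\psi(X_0)=K_0\ne0$, these are local coordinates for the endpoint $(X(T),\omega(T))$.

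By Lemma 2, there is a finite-dimensional $U\subset\mathcal U$ that contains both given subspaces and on which $\mathcal P_1'(0)$ is onto. By (31) and (6), $\mathcal P_2(e)=-\mathcal E(e)+O(\|e\|^3)$ on $U$. The kernel of $\mathcal P_1'(0)$ has codimension eight, so $\mathcal E$ takes both signs on it. It therefore contains some $e_*\ne0$ at which the restricted form vanishes and has a nonzero differential.

The map
$$(\varepsilon,e)\mapsto\big(\varepsilon^{-1}\mathcal P_1(\varepsilon e),\ \varepsilon^{-2}\mathcal P_2(\varepsilon e)\big)$$
extends smoothly to $\varepsilon=0$. It vanishes at $(0,e_*)$, where its derivative in $e$ is onto $\mathbb R^9$. The implicit function theorem gives arbitrarily small nonzero inputs $\bar e\in U$ that return $(X,\omega)$ to its initial value and at which the endpoint map is a submersion.

The tracking error under $\bar e$ is not identically zero. Otherwise $e=\dot\omega_r-a=O(\|x\|)$, so $\dot x=O(\|x\|)$, and $x(0)=0$ would force $x\equiv0$ and $\bar e\equiv0$.

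By the submersion property, there is a small closed ball $\mathcal B$ about $x=0$ with the following property. For each $x(0)\in\mathcal B$, an input near $\bar e$, depending continuously on $x(0)$, returns $(X,\omega)$ at time $T$. The maximum tracking error on $[0,T]$ has a positive lower bound that is uniform over $\mathcal B$.

After time $T$, set $e=0$. Then $X=X_0$ and $\omega=\omega_0$, while $x$ obeys a periodic equation whose origin is locally exponentially stable by C3. Take $\bar e$ and $\mathcal B$ small. For a large multiple $T'$ of $T$, the continuous map $x(0)\mapsto x(T')$ sends $\mathcal B$ into its interior. Brouwer's theorem provides a fixed point. Since the input vanishes near $0$ and $T'$, repeating this cycle gives a smooth periodic solution. ∎

### B. The Exact Condition

**Theorem 2:** Let $M>0$ be arbitrary.

1. For every estimate-independent scaling-free I&I controller and every $J\in\mathbb S_+$, some admissible reference yields a periodic closed-loop solution with $(\xi,\omega_e)\not\equiv0$.
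2. For every scaling-free I&I controller, there is $J_*\in\{nn^\top,2nn^\top\}$ such that the same conclusion holds for all $J\in\mathbb S_+$ sufficiently close to $J_*$.
3. Let $\mathcal J\subset\mathbb S_+$ be nonempty and closed under rotations and positive scaling. One scaling-free I&I controller tracks all $J\in\mathcal J$ if and only if
$$\inf_{J\in\mathcal J}J_2/J_3>0 .$$
In that case six controller states suffice.

*Proof:* By (6), the gradient of $\langle X,K_0\rangle$ with respect to $\omega$ is $-(Y+\Psi)K_0$. Its Jacobian is a Hessian and hence symmetric. On the base solution this says that $K_0A+N+\Pi$ is symmetric, where $A=\partial_\omega a$ and $\Pi=ZB$. Since $N_{12}=-N_{21}=m\nu$,
$$\Pi_{12}-\Pi_{21}=m\big[A_{21}-A_{12}-2(\kappa-1)h\big]. \tag{32}$$
This identity holds whatever filters are used.

The matrices $A$, $F$, $B$, and $Z$ depend on $J$ only through $\hat J_0$, and they do so continuously. Evaluate them for the moment with $m=1$ and $\hat J_0=\operatorname{diag}(1,1,4)$. As $b\to0$, the matrix $A$ tends uniformly in $t$ to its value at $\varrho=(hn,0)$, which does not depend on $\kappa$. We can therefore fix $\kappa\in\{2,3\}$ and a small $b>0$ such that (32) is nonzero for all $t$.

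Let $\varphi$ range over a nine-dimensional space of smooth scalar functions with compact support in $(0,T)$. Take
$$z=\varphi(t)[\cos\ell t,\ \pm\sin\ell t,\ 0]^\top,\qquad e=\dot z. \tag{33}$$
The vector $y=\delta x-Bz$ solves $\dot y=Fy+(FB-\dot B)z$, so $y$ and $\dot y$ are bounded uniformly in $\ell$. We have
$$\mathcal E_0(e)=\int_0^T\big(\dot z^\top\Pi z+\dot z^\top Zy\big)\,dt.$$
Integration by parts shows that the second term and the symmetric part of $\Pi$ contribute $O(1)$ as $\ell\to\infty$. Since $\dot z_1z_2-\dot z_2z_1=\mp\ell\varphi^2$,
$$\mathcal E_0(e)=\mp\frac\ell2\int_0^T(\Pi_{12}-\Pi_{21})\varphi^2\,dt+O(1), \tag{34}$$
uniformly for $\varphi$ in the unit sphere. For a fixed large $\ell$, the two signs in (33) thus give nine-dimensional subspaces on which $\mathcal E_0$ is definite, with opposite signs. All their inputs are perpendicular to $n$.

For 1), the matrices $F$, $B$, and $Z/m$ depend neither on $\hat J_0$ nor on $m$. Given $J$, let $m\to\infty$. The form $\mathcal E_0$ is proportional to $m$ and eventually dominates the first term of $\mathcal E$ on both subspaces. Lemma 4 applies.

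For 2), keep $m=1$ and put $J_*=(4-\kappa)nn^\top$. As $J\to J_*$, the matrix $\hat J_0=J+K_0$ tends to $\operatorname{diag}(1,1,4)$. The first term of $\mathcal E$ tends to zero on both subspaces, because $J_*e=0$. Lemma 4 again applies.

For 3), if the infimum is $\sigma>0$, use Theorem 1 with $c=c_0\sigma^{-1/5}$. If it is zero, scaling and rotating members of $\mathcal J$ gives sequences in $\mathcal J$ tending to $nn^\top$ and to $2nn^\top$. Statement 2) then excludes every controller of the class. ∎

## V. Implications

**1) A small DREM term does not remove the obstruction.** The full controller of [1] replaces the first equation of (5) by
$$\dot{\hat J}=Ge-\gamma\lambda\Delta_{\mathrm N}\tilde J .$$
The product $\Delta_{\mathrm N}\tilde J$ is computable from measurements. The scalar $\Delta_{\mathrm N}\ge0$ is a smooth function of filter states that are driven by $\omega$ alone and remain in a fixed compact set while $\|\omega\|\le M$. Without IE, $\Delta_{\mathrm N}\equiv0$. With IE, it is eventually bounded below by a positive constant [1, Sec. III-B and Lemma 3].

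*Corollary 1:* Fix $J\in\mathbb S_+$, $M>0$, and all gains of the controller of [1] except $\lambda$. There are $\lambda_0>0$ and $\hat J(0)\in\mathbb S_+$ with the following property. For each $\lambda\in[0,\lambda_0)$, some admissible reference yields a solution that starts at $x=0$, has IE, and whose tracking error does not tend to zero.

*Proof:* Take the cycle of length $T'$ from Lemma 4 and Theorem 2, statement 1). At $\lambda=0$, the map from $e\in U$ to $(X(T'),\omega(T'))$ is a submersion at the chosen inputs, because the flow of $(X,\omega)$ on $[T,T']$ is a local diffeomorphism independent of $x$.

Regard $\lambda$, $x(0)\in\mathcal B$, and the initial filter states as parameters. By the implicit function theorem and compactness, there is a uniform $\lambda_0>0$ below which a nearby input still returns $(X,\omega)$ and gives $x(T')\in\mathcal B$. Admissibility, the bound $\|\omega\|\le M$, and a positive lower bound on the maximum tracking error all persist. Starting from $x=0$, choose such an input in each successive cycle. The tracking error does not converge to zero.

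Suppose IE failed, with $Y(\omega,\dot\omega)P\equiv0$ for some $P\ne0$. Then $\Delta_{\mathrm N}\equiv0$. Near $t=0$ we have $e=0$ and $\omega=\omega_0$, so $P\in\mathbb RK_0$ by Lemma 2. Thus $\omega$ is a free motion of $K_0$, and $\omega\equiv\omega_0$. Now (4) gives $\hat Je=Y_0(\tilde J-K_0)$. Together with $\dot{\tilde J}=Ge$ and $\tilde J(0)=K_0$, this forces $e\equiv0$ and $x\equiv0$, a contradiction. ∎

Hence [1, Theorem 1] does not hold for all positive gains and all initial estimates. The gap lies in the saturated scaling factor. In the notation of [1], $f(r)=f_{\mathrm m}\tanh r+1$, and the scaling law implies
$$\tfrac{d}{dt}\sqrt{\ln f(r)}=\tfrac\gamma2\|\Psi\|^2 .$$
The scaling variable therefore exists only while $\gamma\int_0^t\|\Psi\|^2d\tau<2\sqrt{\ln(f_{\mathrm m}+1)}$, and the Lyapunov argument ends when it escapes. Corollary 1 makes no assertion about large $\lambda$.

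**2) Exponential convergence under IE can be recovered without a dynamic gain.** Let $\epsilon=\Delta_{\mathrm N}\tilde J$ be generated by the filters of [1], and add
$$(\partial_\eta Q)^{-1}\frac{\epsilon}{\sqrt{1+\|\epsilon\|_F^2}}$$
to the right side of (19).

*Corollary 2:* With this addition and constant $c\ge c_0(J_3/J_2)^{1/5}$, after enlarging $c_0$ if necessary, statement 2) of Theorem 1 remains true. If the motion has IE, then $\xi$, $\omega_e$, and $\tilde J$ tend to zero exponentially, with constants depending on the solution.

*Proof:* The right side of (23) changes by at most $\sqrt3$, and $\dot D$ gains the nonpositive term
$$-\Delta_{\mathrm N}\|\tilde J\|_F^2\big/\sqrt{1+\|\epsilon\|_F^2}.$$
The proof of Theorem 1 therefore applies. The minimum of $D$ is nondegenerate, so on the compact set containing the solution, $V+\frac j2\ln p$ is bounded above and below by positive multiples of $\|\tilde J\|_F^2+\|s\|^2+\|\xi\|^2$. Once $\Delta_{\mathrm N}$ is bounded away from zero, (27), (28), and the new term bound its derivative by a negative multiple of the same sum. ∎

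**3) Scope of the results.** Theorem 2 concerns the class of Definition 1. It does not apply to certainty-equivalence or regressor-filtering designs [2], [4], which do not have the form (5). Theorem 1 is an existence result, and its exponents were chosen for a short proof rather than for moderate torques. Its controller locks a correct estimate and drives $Y(\omega,a)\tilde J$ to zero, but its target dynamics depend on $\hat J$, and $\|\tilde J\|$ is not claimed to be monotone.

## VI. Illustrative Example

We compute an explicit sufficient threshold for the failure of the controller in [1]. In that design, row $i$ of the nonintegrable part of the regressor is evaluated with all components of $\omega$ except $\omega_i$ replaced by their filtered values.

At $b=0$ and $x=0$, this part applied to $K_0$ has the Jacobian
$$-N-hK_0S(n)+\tfrac\beta2K_0=mh(\kappa-2)S(n)+\tfrac\beta2K_0 .$$
Only its off-diagonal entries enter $\Psi$. Writing $z=-\delta\tilde\omega$, we get $Z\delta x=mh(\kappa-2)S(n)z$. This agrees with (32), since here $A=hS(n)-(k_p+\beta/2)I$.

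By (7), $e=\dot z+k_fz$. For $z=\varphi[\cos k_ft,\ \pm\sin k_ft,\ 0]^\top$, direct substitution gives
$$\mathcal E(e)=k_f\big[k_f(J_{11}+J_{22})\pm mh(\kappa-2)\big]\int\varphi^2dt+O\Big(\int|\dot\varphi|(|\varphi|+|\dot\varphi|)\,dt\Big).$$
Stretching a nine-dimensional space of functions $\varphi$ over a long interval makes the remainder negligible, and definiteness persists for small $b>0$. Lemma 4 therefore applies whenever $h<M$ and
$$mh\,|\kappa-2|>k_f(J_{11}+J_{22}). \tag{35}$$

The simulations of [1] use $k_f=1.5$ and $J_{11}+J_{22}=37\ \mathrm{kg\,m^2}$, so the right side of (35) is $55.5$. With $M>1$ and a spin of $h=1$ rad/s, the estimation error $K_0=\operatorname{diag}(14,14,84)\ \mathrm{kg\,m^2}$ satisfies (35). The initial errors simulated in [1] are at most $13\ \mathrm{kg\,m^2}$ per entry, so this example does not conflict with the convergence observed there.

## VII. Conclusion

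For scaling-free I&I controllers and references with a known bound, a family of inertias closed under rotations and positive scaling can be tracked exactly when $J_2/J_3$ is bounded away from zero. Two observations explain the condition. Weak dissipation along one principal axis is harmless, because a single component of the gyroscopic mismatch can always be integrated. Weak dissipation in a plane cannot be compensated, because small circular motions in that plane let the nonintegrable part undo the learning. The triangle inequality excludes the second situation, so six controller states suffice for all physical rigid bodies.

## Appendix A: Proof of Lemma 1

In an eigenbasis of $Q$ with eigenvalues $\lambda_i$, the Hessian of $\operatorname{tr}g(Q)$ in a direction $E$ is
$$\sum_{i,k}\frac{g'(\lambda_i)-g'(\lambda_k)}{\lambda_i-\lambda_k}E_{ik}^2,$$
where the quotient means $g''(\lambda_i)$ for equal eigenvalues [16, Sec. V.3]. It is negative definite because $g''<0$. Hence $\mathcal Q$ is open and convex, and $\phi$ has a positive definite Hessian. Also $g(t)\le t$, so $\operatorname{tr}Q>0$ on $\mathcal Q$.

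Let $t_\pm$ and $Q_\pm$ denote positive and negative parts. Since $g'(+\infty)=0$ and $g'(-\infty)=\infty$, there is a constant $L_J$ such that
$$g(t)\le L_J+\tfrac12J_1t_+-2J_3t_- .$$
Combining this with $\langle Q,J\rangle\ge J_1\operatorname{tr}Q_+-J_3\operatorname{tr}Q_-$ gives
$$\langle Q,J\rangle\ge\operatorname{tr}g(Q)+\tfrac12J_1\|Q\|-3L_J. \tag{A1}$$
On a sublevel set of $\phi(Q)+\langle Q,J\rangle$, both $\|Q\|$ and $\operatorname{tr}g(Q)-\ln\operatorname{tr}g(Q)$ are therefore bounded. Such a set is a compact subset of $\mathcal Q$.

By strict convexity, this function has exactly one critical point. In other words, $\hat J(Q)=J$ has exactly one solution. Since $g'>0$ and $\nabla^2\phi$ is invertible, $\hat J$ is a diffeomorphism onto $\mathbb S_+$.

Finally, (A1) with $J=I$ gives $\|Q\|\le2\operatorname{tr}Q+6L_I$ on $\mathcal Q$. The number $t+\sqrt{1+t^2}$ lies between $(1+2|t|)^{-1}$ and $1+2|t|$. The condition number of $\hat J$ is thus at most $(1+2\|Q\|)^{1/7}$, which proves (9). ∎

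## Appendix B: Proof of Lemma 2

For 1), analyticity extends $Y_0P=0$ to all $t$. Multiplying by $\omega_0^\top$ shows that $\omega_0^\top P\omega_0$ is constant. Its first and second harmonics vanish only if $P$ is diagonal with $P_{11}=P_{22}$. For such $P$,
$$Y_0P=bh(\kappa P_{11}-P_{33})[-\sin\nu t,\ \cos\nu t,\ 0]^\top,$$
which vanishes exactly when $P\in\mathbb RK_0$.

For 2), consider the adjoint system
$$\dot P=\Gamma Y_0^*v,\qquad K_0\dot v=N^\top v. \tag{B1}$$
Along (11) and (B1),
$$\tfrac{d}{dt}\big(\langle P,\delta X\rangle+v^\top K_0\delta\omega\big)=e^\top(\hat J_0v-Y_0P).$$
Thus $(P(T),K_0v(T))$ annihilates the reachable space if and only if $\hat J_0v=Y_0P$ on $(0,T)$. The solutions of (B1) are analytic on $\mathbb R$, so this identity then holds for all $t$. It gives
$$\tfrac{d}{dt}\tfrac12\langle P,\Gamma^{-1}P\rangle=v^\top\hat J_0v,$$
and hence $v$ is square integrable on $(-\infty,0]$.

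In components, the second equation of (B1) reads
$$\dot v_1=-\nu v_2,\qquad \dot v_2=\nu v_1,\qquad \kappa\dot v_3=(\kappa-1)b\,(v_1\sin\nu t-v_2\cos\nu t).$$
The quantity $v_1^2+v_2^2$ is constant and must be zero. Then $v_3$ is constant and must also be zero. Therefore $P$ is constant with $Y_0P=0$, and $P\in\mathbb RK_0$ by 1). Conversely, $(P,v)=(K_0,0)$ satisfies all the conditions. The annihilator is exactly $\mathbb R(K_0,0)$, as claimed. ∎
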